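# Confidence sets for exponential Lévy models with unknown volatility: uniform normality, optimal length and adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite activity exponential Lévy model whose weighted jump density has $s\ge2$ derivatives. Option prices are observed in Gaussian white noise of known level $\epsilon\rho(x)$. We show that spectral estimators with a data-driven cut-off are jointly asymptotically normal after studentization, uniformly in the unknown volatility $\sigma\in[0,\sigma_{\max}]$. We also construct honest confidence intervals whose length adjusts to $\sigma$ and to the tails of the jumps. Under lower bounds on $\rho$ and on the jump density, this length has optimal order in the interior of the parameter class. Under the same bound on $\rho$, no honest interval for the drift or the jump intensity adapts to higher smoothness. For $\sigma^2$ such an interval exists exactly when $\sigma=O(\epsilon^{2/(2s+5)})$.

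## 1 Introduction

Prices and hedges computed from a calibrated model inherit the error of the calibration. A confidence set quantifies this error. To be useful it should not depend on the parameters being calibrated, and it should be no larger than the data require.

We study both requirements for the risk-neutral price model
$$S_t=S_0e^{r_0t+X_t},\qquad t\ge0,\tag{1.1}$$
where $r_0$ is the interest rate and $X$ is a Lévy process of finite activity. Belomestny and Reiß [1] estimated its characteristics from European option prices by a spectral method and found the minimax rates. Trabs extended the method to self-decomposable processes [16] and to adaptive estimation of quantiles of the jump measure [17]. Confidence bands based on direct high-frequency observations of $X$ are due to Figueroa-López [9] and to Kato and Kurisu [10].

For option data, the closest work is that of Söhl [13], implemented with finite sample variances by Söhl and Trabs [14]. It establishes joint asymptotic normality for the volatility, the drift, the intensity and finitely many values of the jump density. There is one theorem for $\sigma=0$ and another for fixed $\sigma>0$. In the latter, both the cut-off and the normalization depend on $\sigma$, which must be known or supplied by a sufficiently good estimator. Whether adaptive intervals for the three scalar parameters exist is posed in [13] as an open question.

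We work in the white noise model of [13], with smoothness $s\ge2$ and a known noise profile $\rho$ that is bounded and locally bounded away from zero. There are three contributions.

1. Theorem 1 is a single Gaussian approximation for all $\sigma\in[0,\sigma_{\max}]$, including volatilities that tend to zero with the noise. It uses specific weight functions, needs no information on $\sigma$, and holds simultaneously over a compact set of jump sizes. It yields confidence bands with asymptotically exact coverage.
2. Theorems 2 and 3 determine the order of the shortest honest intervals as a function of the noise level and the volatility. For fixed $\sigma>0$ they also show that tails lighter than Gaussian permit intervals shorter than the minimax rate, without the tails being known. The lower bounds concern interior points of the parameter class. They assume $\rho(x)\gtrsim e^{-a_0|x|}$ with $a_0<1$, and a lower bound on the jump density.
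3. Under this condition on $\rho$, Corollary 2 answers the open question. Adaptation to smoothness is impossible for the drift and the intensity. For the volatility it is possible precisely when the volatility is small.

Section 2 defines the model and the estimators. Section 3 contains the normality theorem, and Section 4 the results on confidence sets. Section 5 concludes. The lemmas and the longer proofs are collected in Section 6.

## 2 The model and the estimators

### 2.1 The model

Let $X$ have volatility $\sigma$, drift $\gamma$ and Lévy density $\nu\ge0$ with total mass $\lambda$. Put $\mu(x)=e^x\nu(x)$ and $\mathcal T=(\sigma^2,\gamma,\mu)$. The martingale condition reads $\sigma^2/2+\gamma-\lambda+\int\mu=0$.

Fix a maturity $T$, an integer $s\ge2$, and constants $\sigma_{\max}>0$ and $R>\max(e^{T\sigma_{\max}^2},\sigma_{\max}^2)$. As in [1], the class $\mathcal G_s=\mathcal G_s(R,\sigma_{\max})$ consists of the triplets that satisfy the martingale condition and
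$$\sigma\le\sigma_{\max},\quad |\gamma|\le R,\quad\lambda\le R,\quad \mathbb Ee^{2X_T}\le R,\quad \max_{0\le j\le s}\|\mu^{(j)}\|_2\le R,\quad\|\mu^{(s)}\|_\infty\le R.$$

The normalized option price at log-forward moneyness $x$ is $\mathcal O(x)=\mathbb E(e^{X_T}-e^x)^+$ for $x\ge0$ and $\mathcal O(x)=\mathbb E(e^x-e^{X_T})^+$ for $x<0$. We observe
$$dZ(x)=\mathcal O(x)\,dx+\epsilon\rho(x)\,dW(x),\qquad x\in\mathbb R,\tag{2.1}$$
where $W$ is a two-sided Brownian motion and $\epsilon\to0$. Throughout, $\epsilon$ and $\rho$ are known. The function $\rho$ is bounded, is bounded away from zero on compact sets, and satisfies $\int(1+|x|)^{1+\kappa}\rho(x)^2dx<\infty$ for some $\kappa>0$.

Write $\mathcal Ff(u)=\int e^{iux}f(x)dx$. By the formula of Carr and Madan [3], the function $\varphi(u)=\mathbb Ee^{(1+iu)X_T}$ satisfies
$$\varphi(u)=1-u(u-i)\mathcal{FO}(u)=e^{T\psi(u)},\qquad\psi(u)=-\tfrac{\sigma^2}2(u-i)^2+i\gamma(u-i)-\lambda+\mathcal F\mu(u).\tag{2.2}$$
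Its empirical version is
$$\varphi_\epsilon(u)=1-u(u-i)\int e^{iux}dZ(x)=\varphi(u)-\epsilon u(u-i)\xi(u),\qquad\xi(u)=\int e^{iux}\rho(x)\,dW(x).$$
By [13, Section 6.1], the process $\xi$ has a continuous version with
$$\mathbb E\sup_{|u|\le V}|\xi(u)|\lesssim\sqrt{\log V},\qquad V\ge2.\tag{2.3}$$
Let $\psi_\epsilon=T^{-1}\log\varphi_\epsilon$, with the continuous branch that vanishes at zero.

The constants in $\lesssim$ and $\asymp$ do not depend on $\epsilon$. Unless a triplet is explicitly fixed, these constants and all statements in probability are uniform over $\mathcal G_s$. We put $L=\log(1/\epsilon)$.

### 2.2 The estimation method

Fix a compact set $J\subset\mathbb R$ and let $\Theta=\{\sigma^2,\gamma,\lambda\}\cup\{\mu(x):x\in J\}$, regarded as a set of functionals of $\mathcal T$.

Choose an even function $\omega$ that is smooth on $(-1,1)$, equals one near zero, and equals $(1-|t|)_+^{1/4}$ for $|t|\ge1/2$. Choose real smooth functions $e_0,e_1,e_2$ supported in $\{1/4\le|t|\le1/2\}$, with $e_j(-t)=(-1)^je_j(t)$ and $\int t^le_j(t)dt=\delta_{jl}$ for $j,l\in\{0,1,2\}$. For a cut-off $V\ge1$ and $\vartheta\in\Theta$ define
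$$w_\vartheta^V(t)=a_\vartheta(t)e^{-iVx_\vartheta t}+\sum_{j=0}^2c_je_j(t),\qquad c_j=d_j-\int t^ja_\vartheta(t)e^{-iVx_\vartheta t}dt,$$
with the following entries. The table also defines the exponent $k=k_\vartheta$.

| $\vartheta$ | $k$ | $x_\vartheta$ | $a_\vartheta(t)$ | $(d_0,d_1,d_2)$ |
|---|---|---|---|---|
| $\sigma^2$ | 3 | 0 | $t^{2s}\omega(t)$ | $(0,0,-2)$ |
| $\gamma$ | 2 | 0 | $it^{2s+1}\omega(t)$ | $(0,-i,2/V)$ |
| $\lambda$ | 1 | 0 | $t^{2s}\omega(t)$ | $(-1,-i/V,1/V^2)$ |
| $\mu(x)$ | 0 | $x$ | $\omega(t)/(2\pi)$ | $(0,0,0)$ |

The weight $w_\vartheta^V$ has moments $d_0,d_1,d_2$ and is Hermitian, that is, $w_\vartheta^V(-t)=\overline{w_\vartheta^V(t)}$. Put
$$\Lambda_\vartheta^Vf=\int f(Vt)w_\vartheta^V(t)\,dt.$$
Applied to the polynomial part of $\psi$, the functional $V^{1-k}\Lambda_\vartheta^V$ returns $\vartheta$ if $\vartheta\in\{\sigma^2,\gamma,\lambda\}$, and zero if $\vartheta=\mu(x)$.

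The standard deviation of $\Lambda_\vartheta^V\psi_\epsilon$, after linearization, will turn out to have the order
$$v(V,\sigma)=\epsilon V^2e^{A/2}A^{-3/4}(A+V)^{-1/2},\qquad A=A(V)=1+T\sigma^2V^2.$$
Fix an undersmoothing exponent $b\in[0,1]$. Let $U=U(\sigma)$ be the solution of
$$U^{s+1}v(U,\sigma)=\log^b(e+U),\tag{2.4}$$
which is unique by Lemma 2. We estimate it by $\hat U=U(\tilde\sigma)$, where
$$\tilde U=\inf\{u\ge1:|\varphi_\epsilon(u)|\le\epsilon u^{s+5/2}\},\qquad\tilde\sigma^2=\frac8{3T\tilde U^2}\log^+\left|\frac{\varphi_\epsilon(\tilde U/2)}{\varphi_\epsilon(\tilde U)}\right|.$$

Finally, let
$$h_\vartheta^V(u)=-\frac{\epsilon u(u-i)}{TV\varphi(u)}\,w_\vartheta^V(u/V),\qquad\|h\|_\rho=\|\rho\,\mathcal Fh\|_2.$$
Let $\hat h_\vartheta$ be $h^V_\vartheta$ with $(\varphi,V)$ replaced by $(\varphi_\epsilon,\hat U)$. The estimators and their standard errors are
$$\hat\vartheta=\hat U^{1-k}\Lambda_\vartheta^{\hat U}\psi_\epsilon,\qquad\hat s_\vartheta=\hat U^{1-k}\|\hat h_\vartheta\|_\rho.\tag{2.5}$$
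By Lemmas 2 and 4 they are well defined with probability tending to one. Otherwise they may be given arbitrary values.

### 2.3 Discussion of the method

The estimators are of the type introduced in [1]. The pilot $\tilde U$ is a level crossing of the empirical characteristic function, as in Duval and Kappus [7]. A preliminary estimate of the degree of ill-posedness was used in [16].

The order condition (2.10) of [13] makes the weights continuous, so they vanish at the cut-off. The Gaussian terms in Theorem 3 of that paper, however, are proportional to the values at the cut-off. We therefore prescribe a power behaviour at the endpoint, as van Es and Uh [8] do in deconvolution. The exponent $1/4$ is positive, which gives a bias of the right order. It is also small enough to permit undersmoothing for every $s\ge2$.

## 3 Asymptotic normality

### 3.1 The main result

All rates will be expressed through the solution $U_*=U_*(\epsilon,\sigma)$ of
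$$\epsilon U_*^{s+5/2}e^{T\sigma^2U_*^2/2}=1.\tag{3.1}$$
Put $\sigma_\epsilon=\epsilon^{2/(2s+5)}$. For $\sigma>0$, the number $z=\sigma U_*$ solves $z^{s+5/2}e^{Tz^2/2}=(\sigma/\sigma_\epsilon)^{s+5/2}$. Hence
$$U_*\asymp\begin{cases}1/\sigma_\epsilon,&\sigma\le\sigma_\epsilon,\\ \sigma^{-1}\sqrt{\log(e\sigma/\sigma_\epsilon)},&\sigma>\sigma_\epsilon.\end{cases}$$
In particular $U_*\gtrsim\sqrt L$.

The approximating process is
$$G_\vartheta=\frac1{\|h_\vartheta^U\|_\rho}\int\mathcal Fh_\vartheta^U(y)\rho(y)\,dW(y),\qquad\vartheta\in\Theta.$$
Since $U$ is deterministic and $h_\vartheta^U$ is Hermitian, $G$ is a real centered Gaussian process with unit variances.

**Theorem 1.** *Let $s\ge2$ and $b\in[0,1]$, and let $\rho$ be as in Section 2.1. Uniformly over $\mathcal G_s(R,\sigma_{\max})$,*
$$\sup_{\vartheta\in\Theta}\left|\frac{\hat\vartheta-\vartheta-\mathcal B_\vartheta}{\hat s_\vartheta}-G_\vartheta\right|=O_{\mathbb P}(U^{-1/6}).\tag{3.2}$$
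*The approximation errors satisfy $|\mathcal B_\vartheta|\le B\hat U^{-s-k}$, with the known constant $B$ of Lemma 1. Moreover $U_*\lesssim U\lesssim U_*\log^bU_*$, and with probability tending to one*
$$\hat U\asymp U,\qquad\hat s_\vartheta\asymp U^{-s-k}\log^bU\quad\text{for all }\vartheta\in\Theta.\tag{3.3}$$
*In particular, if $b>0$, then uniformly over $\mathcal G_s(R,\sigma_{\max})$*
$$\sup_{\vartheta\in\Theta}\left|\frac{\hat\vartheta-\vartheta}{\hat s_\vartheta}-G_\vartheta\right|\xrightarrow{\ \mathbb P\ }0.$$

*Proof.* Put $\mathcal B_\vartheta=\hat U^{1-k}\Lambda_\vartheta^{\hat U}\psi-\vartheta$, which is bounded in Lemma 1. Then
$$\frac{\hat\vartheta-\vartheta-\mathcal B_\vartheta}{\hat s_\vartheta}=\frac{\Lambda_\vartheta^{\hat U}(\psi_\epsilon-\psi)}{\|\hat h_\vartheta\|_\rho}.$$
Lemma 2 gives the bounds on $U$. It also places $\hat U$, with probability tending to one, in a short deterministic interval around $U$.

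Write $v=v(U,\sigma)$. By Lemmas 3 and 4, the numerator equals $\|h_\vartheta^U\|_\rho G_\vartheta$ and the denominator equals $\|h_\vartheta^U\|_\rho$, each up to an error $O_{\mathbb P}(vU^{-1/5}\log^CU)$ that is uniform in $\vartheta$. Lemma 3 also gives $\|h_\vartheta^U\|_\rho\asymp v$ and $\sup_\vartheta|G_\vartheta|=O_{\mathbb P}(\sqrt{\log U})$. This proves (3.2), and (3.3) follows from (2.4). For the last claim, (3.3) gives $|\mathcal B_\vartheta|/\hat s_\vartheta\lesssim\log^{-b}U$. ∎

### 3.2 Discussion of the result

If $\sigma U\lesssim1$, then $v\asymp\epsilon U^{3/2}$, which is the scaling of [13, Theorem 1]. For fixed $\sigma>0$ we have $v\asymp\epsilon e^{T\sigma^2U^2/2}A^{-1/4}$. This is the scaling of [13, Theorem 3], multiplied by a factor due to the vanishing weights. Between the two lies a third regime, $U^{-1}\ll\sigma\ll U^{-1/2}$, in which $v\asymp\epsilon U^{3/2}e^{A/2}A^{-3/4}$. The user need not know which regime applies.

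As observed in [13], the correlations need not converge when $\sigma>0$. This is why the theorem is stated as a coupling. It does not contain the theorems of [13] as special cases, since they allow general weights and, for $\sigma=0$, also $s=1$.

## 4 Applications

### 4.1 Simultaneous confidence sets

Let $W'$ be a two-sided Brownian motion independent of the data, and put
$$\hat G_\vartheta=\|\hat h_\vartheta\|_\rho^{-1}\int\mathcal F\hat h_\vartheta(y)\rho(y)\,dW'(y).$$
For a nonempty set $\Theta_0\subseteq\Theta$ and $\alpha\in(0,1)$, let $\hat q$ be the conditional $(1-\alpha)$-quantile of $\sup_{\Theta_0}|\hat G_\vartheta|$ given the data.

**Corollary 1.** *In the setting of Theorem 1, suppose that $b>1/2$, or that $b>0$ and $\Theta_0$ is finite. Then*
$$\sup_{\mathcal T\in\mathcal G_s}\Big|\mathbb P_{\mathcal T}\big(|\hat\vartheta-\vartheta|\le\hat q\,\hat s_\vartheta\text{ for all }\vartheta\in\Theta_0\big)-(1-\alpha)\Big|\to0.$$

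*Proof.* We follow the scheme of Chernozhukov, Chetverikov and Kato [4]. Their Corollary 2.1 states that the supremum $G^*$ of the modulus of a bounded separable centered Gaussian process with unit variances satisfies
$$\sup_z\mathbb P(|G^*-z|\le\eta)\le4\eta(1+\mathbb EG^*),\qquad\eta\ge0.\tag{4.1}$$
Take $G^*=\sup_{\Theta_0}|G_\vartheta|$. Then $\mathbb EG^*\lesssim\sqrt{\log U}$, and $\mathbb EG^*\lesssim1$ if $\Theta_0$ is finite.

Let $G'$ be defined as $G$, with $W'$ in place of $W$. Condition on data in the event $\Omega$ of Lemma 2. By Lemmas 3 and 4 and by (6.6), the process $\hat G-G'$ has standard deviations $O(U^{-1/5}\log^CU)$. It is also Lipschitz in $x$ in quadratic mean, with constant $O(U)$. By (6.7), the conditional mean of $\sup|\hat G-G'|$ is $O(U^{-1/6})$.

Markov's inequality and (4.1) now give a deterministic $\eta_\epsilon\to0$ such that, on $\Omega$, $\hat q$ lies between the $(1-\alpha\pm\eta_\epsilon)$-quantiles of $G^*$. By Theorem 1, with probability tending to one, $\sup_{\Theta_0}|\hat\vartheta-\vartheta|/\hat s_\vartheta$ differs from $G^*$ by at most $C\log^{-b}U$. Since $(1+\mathbb EG^*)\log^{-b}U\to0$, a second application of (4.1) finishes the proof. ∎

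### 4.2 Intervals of optimal length

An interval $I$ for $\vartheta$ is *honest* at level $1-\alpha$ if
$$\liminf_{\epsilon\to0}\inf_{\mathcal T\in\mathcal G_s}\mathbb P_{\mathcal T}(\vartheta\in I)\ge1-\alpha.$$
To obtain short intervals we replace undersmoothing by an explicit bias bound, as in Donoho [6]. We then project a confidence set for the whole triplet, as in the strict bounds method of Stark [15].

Take $b=0$ and $J=\{x_0\}$, so that $\Theta$ has four elements. Let $e_*$ be a smooth even probability density supported in $\{1/2\le|t|\le1\}$. Define
$$\Gamma_{j,y}f=\int f(2^jt)e^{-i2^jyt}e_*(t)\,dt,\qquad j_\sigma=\big\lfloor\log_2\min(\sigma^{-1},\epsilon^{-2/3})\big\rfloor,\qquad\tau=T(\sigma^2+\gamma).$$
Let $q$ be the standard normal $(1-\alpha/16)$-quantile, and let $q_*=4\sqrt{\pi/\alpha}\,\|\rho\|_\infty\|e_*\|_2$. Quantities belonging to a candidate triplet $\mathcal T_1$ carry the index 1. Let $\mathcal C$ be the set of all $\mathcal T_1\in\mathcal G_s$ such that

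- **(C1)** $|\hat\vartheta-\vartheta_1|<q\hat s_\vartheta+B\hat U^{-s-k}$ for all $\vartheta\in\Theta$;
- **(C2)** $\sup_{|u|\le1}|\varphi_\epsilon(u)-\varphi_1(u)|<\epsilon^{1/2}$;
- **(C3)** $|\Gamma_{j,\tau_1}(\varphi_\epsilon-\varphi_1)|<q_*(1+j_{\sigma_1}-j)\,\epsilon\,2^{3j/2}$ for all integers $0\le j\le j_{\sigma_1}$.

Let $I_\vartheta$ be the smallest closed interval containing $\{\vartheta_1:\mathcal T_1\in\mathcal C\}$, with length zero if $\mathcal C$ is empty. Its endpoints are measurable, because for each value of $j_{\sigma_1}$ the strict inequalities allow restriction to a countable dense set of triplets.

Define
$$\ell_\vartheta(\epsilon,\sigma)=\begin{cases}\epsilon^{4/3}+\epsilon\sigma^{1/2},&\vartheta=\sigma^2\text{ and }\sigma\le\sigma_\epsilon,\\U_*^{-s-k},&\text{otherwise},\end{cases}\qquad\ell_{\vartheta,\beta}(\epsilon)=\Big(\frac{\log L}L\Big)^{(1-1/\beta)(s+k)}.$$

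**Theorem 2.** *Let $s\ge2$ and let $\rho$ be as in Section 2.1. The four intervals $I_\vartheta$ are simultaneously honest at level $1-\alpha$, and their lengths satisfy the following bounds.*

*(a) Uniformly over $\mathcal G_s$, $|I_\vartheta|=O_{\mathbb P}(\ell_\vartheta(\epsilon,\sigma))$.*

*(b) Fix $\mathcal T\in\mathcal G_s$. Suppose that $2<\beta<\infty$ and $\mu(x)\le C_0e^{-c_0|x|^\beta}$ for some $c_0,C_0>0$, or that $\beta=\infty$ and $\mu$ has compact support. Then $|I_\vartheta|=O_{\mathbb P}(\ell_{\vartheta,\beta}(\epsilon))$.*

The matching lower bounds hold at individual triplets, however smooth they are.

**Theorem 3.** *Assume in addition that $\rho(x)\gtrsim e^{-a_0|x|}$ for some $a_0\in(0,1)$. Let $R_0<R$, $\sigma_0<\sigma_{\max}$ and $2\alpha<\alpha'<1$. Let $I$ be any interval that is honest for $\vartheta\in\Theta$ at level $1-\alpha$.*

*(a) For all $c_0,C_0>0$ there is $c>0$ such that*
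$$\liminf_{\epsilon\to0}\,\inf_{\mathcal T}\,\mathbb P_{\mathcal T}\big(|I|\ge c\,\ell_\vartheta(\epsilon,\sigma)\big)\ge1-\alpha',$$
*where the infimum is over all $\mathcal T\in\mathcal G_s(R_0,\sigma_0)$ with $\mu(x)\ge c_0e^{-C_0x^2}$ on $\mathbb R$.*

*(b) Fix $\mathcal T\in\mathcal G_s(R_0,\sigma_0)$ with $\sigma>0$. Suppose that $2<\beta<\infty$ and $\mu(x)\ge c_0e^{-C_0|x|^\beta}$ on $\mathbb R$, or that $\beta=\infty$ and $\mu(x_\vartheta)>0$. Then for some $c>0$*
$$\liminf_{\epsilon\to0}\mathbb P_{\mathcal T}\big(|I|\ge c\,\ell_{\vartheta,\beta}(\epsilon)\big)\ge1-\alpha'.$$

*For $\vartheta\ne\sigma^2$ both bounds remain true if $I$ may depend on the true volatility.*

For fixed $\sigma>0$, the optimal length at an interior triplet with Gaussian jumps is therefore $L^{-(s+k)/2}$, the minimax rate of [1]. If the jumps are bounded and $\mu(x_\vartheta)>0$, it is $(\log L/L)^{s+k}$, almost the square of that rate. The same interval attains both.

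At $\sigma=0$ the interval for $\sigma^2$ has length $O_{\mathbb P}(\epsilon^{4/3})$. By comparison, [13, Theorem 1] gives the order $\epsilon U^{-1/2}$ subject to $\epsilon U^{5/2}\to0$, which is larger than $\epsilon^{6/5}$.

Faster deconvolution rates under a compact support assumption go back to Meister [12]. In Theorem 2(b) the procedure makes no assumption on the support. Instead, the positivity of the Lévy density transfers the moment bounds of the true triplet to every accepted candidate. Positivity is used in a different way by Wang, Chai and Gao [18] for adaptive intervals in Gaussian mixtures.

### 4.3 Adaptation to smoothness

Let $s'>s$ be an integer, and let $\ell_\vartheta'$ and $U_*'$ be defined with $s'$ in place of $s$. Let $\sigma(\epsilon)\in[0,\sigma_0]$ with $\sigma_0<\sigma_{\max}$; it may be constant. An interval that is honest over $\mathcal G_s$ is called *adaptive along $\sigma(\epsilon)$* if its length is $O_{\mathbb P}(\ell'_\vartheta(\epsilon,\sigma(\epsilon)))$, uniformly over the triplets in $\mathcal G_s\cap\mathcal G_{s'}$ with volatility $\sigma(\epsilon)$.

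**Corollary 2.** *Let $\alpha<1/2$ and let $\rho$ be as in Theorem 3. For $\gamma$, $\lambda$ and $\mu(x_0)$ there is no adaptive interval along any $\sigma(\epsilon)$, even if the volatility is known. For $\sigma^2$ an adaptive interval exists if and only if $\sigma(\epsilon)=O(\epsilon^{2/(2s+5)})$.*

*Proof.* Take $\mu(x)=c_0e^{-x^2}$ with $c_0$ small. For some $R_0<R$ and every $\sigma\le\sigma_0$, this defines a triplet in $\mathcal G_s(R_0,\sigma_0)\cap\mathcal G_{s'}$. By Theorems 2(a) and 3(a), an adaptive interval exists if and only if $\ell_\vartheta=O(\ell_\vartheta')$.

Equation (3.1) gives
$$U_*^{-s-k}=\epsilon U_*^{5/2-k}e^{T\sigma^2U_*^2/2},\tag{4.2}$$
and likewise for $s'$. If $k=3$ and $\sigma=O(\sigma_\epsilon)$, both lengths therefore have the order $\epsilon^{4/3}+\epsilon\sigma^{1/2}$.

In all other cases we find a subsequence along which $\ell'_\vartheta=o(\ell_\vartheta)$. If $k=3$, first pass to a subsequence with $\sigma/\sigma_\epsilon\to\infty$. Then $\ell_\vartheta=U_*^{-s-k}$ for every $k$. If $U_*'\gtrsim U_*$ along a further subsequence, then $\ell_\vartheta'\lesssim(U_*')^{-s'-k}=o(\ell_\vartheta)$.

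Otherwise $U_*'=o(U_*)$. For $k\le2$, (4.2) gives $\ell_\vartheta'/\ell_\vartheta\le(U_*'/U_*)^{1/2}\to0$. For $k=3$ we have $z=\sigma U_*\to\infty$ and $\ell_\vartheta=\epsilon\sigma^{1/2}z^{-1/2}e^{Tz^2/2}$. In both branches of its definition, $\ell_\vartheta'\lesssim\epsilon\sigma^{1/2}e^{T(\sigma U_*')^2/2}=o(\ell_\vartheta)$. ∎

## 5 Conclusion

In the white noise model, inference from option prices needs no prior knowledge of the volatility. One studentized Gaussian approximation covers the mildly ill-posed case, the severely ill-posed case and the transition between them. Honest intervals can exploit a small volatility and light tails. At the triplets of Theorem 3 they cannot exploit additional smoothness.

Our procedures use $s$ and the noise level, and those of Section 4.2 also use $R$ and $\sigma_{\max}$. We have not treated discrete strikes, sharp constants, the optimal width of bands or the numerical computation of the projected intervals.

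## 6 Auxiliary results and remaining proofs

Throughout, $\epsilon$ is sufficiently small. We write $x\preceq y$ if $x\lesssim y\log^CU$ for some constant $C$.

Put $m=\int\mu=\lambda-\gamma-\sigma^2/2$. We have $\int e^{-x}\mu=\lambda$ and $\log\mathbb Ee^{2X_T}=T(2\sigma^2+2\gamma-\lambda+\int e^x\mu)$. Hence $\int e^{|x|}\mu\lesssim1$ on $\mathcal G_s$. It follows that $\psi$ is analytic for $|\operatorname{Im}z|<1$ and continuous on the closed strip, with $\psi(0)=\psi(i)=0$. Moreover
$$\varphi(u)=e^{-T\sigma^2u^2/2+i\tau u-Tm+T\mathcal F\mu(u)},\qquad|\varphi(u+iy)|\asymp e^{-T\sigma^2u^2/2}\quad(|y|\le1),\tag{6.1}$$
and $|\varphi(u)|\le e^{-T\sigma^2u^2/2}$ for real $u$. Since $\mathcal O(x)\lesssim e^{-|x|}$, formula (2.2) extends to the open strip.

The function $\mathcal F\mu$ is uniformly Lipschitz. If $|\mathcal F\mu(u)|=y$ at some $u\ge1$, then $|\mathcal F\mu|\ge y/2$ on $[u,u+cy]$, so that $y^3u^{2s}\lesssim\|\mu^{(s)}\|_2^2$. As $s\ge2$, this gives
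$$|\mathcal F\mu(u)|\lesssim1/|u|,\qquad|u|\ge1.\tag{6.2}$$

### 6.1 The approximation errors

Put $\bar w_\vartheta^V=w_\vartheta^V$ for $\vartheta\in\{\sigma^2,\gamma,\lambda\}$, and $\bar w_{\mu(x)}^V(t)=w_{\mu(x)}^V(t)-e^{-iVxt}/(2\pi)$.

**Lemma 1.** *The constant $B=R\sup_{V\ge1,\,\vartheta\in\Theta}\|\mathcal F[t^{-s}\bar w_\vartheta^V]\|_1$ is finite. For all $V\ge1$, $\vartheta\in\Theta$ and $\mathcal T\in\mathcal G_s$,*
$$|V^{1-k}\Lambda_\vartheta^V\psi-\vartheta|\le BV^{-s-k}.$$

*Proof.* The functions $t^{-s}e_j$, $t^{-s}(\omega-1)$, $t^s\omega$ and $t^{s+1}\omega$ lie in the Sobolev space $H^{2/3}$. By the Cauchy–Schwarz inequality their Fourier transforms are integrable. The coefficients $c_j$ are bounded, and modulation only translates a Fourier transform. Thus $B<\infty$.

For $g\in H^s$, the identity $\mathcal Fg^{(s)}(u)=(-iu)^s\mathcal Fg(u)$ and Plancherel's theorem give, as in [1],
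$$\left|\int\mathcal Fg(Vt)f(t)\,dt\right|\le V^{-s-1}\|g^{(s)}\|_\infty\|\mathcal F[t^{-s}f]\|_1\quad\text{if }t^{-s}f\in L^2.\tag{6.3}$$
By the moment conditions and Fourier inversion,
$$V^{1-k}\Lambda_\vartheta^V\psi-\vartheta=V^{1-k}\int\mathcal F\mu(Vt)\bar w_\vartheta^V(t)\,dt.$$
Now apply (6.3). ∎

### 6.2 The cut-off value

Define
$$\Omega=\Big\{\sup_{|u|\le U^2}|\xi(u)|\le\log U\Big\},\qquad V_\pm=U\Big(1\pm\frac{U^{-4/5}}{A(U)}\Big),\qquad\mathcal V=[V_-,V_+].$$
Note that $|A(V)-A(U)|\lesssim U^{-4/5}$ on $\mathcal V$.

**Lemma 2.** *Equation (2.4) has a unique solution for every $\sigma\ge0$. On $\mathcal G_s$ we have $U_*\lesssim U\lesssim U_*\log^bU_*$ and $\mathbb P(\Omega)\to1$. On $\Omega$ we have $\hat U\in\mathcal V$.*

*Proof.* Let $\Phi(V,\sigma^2)=\log\big(V^{s+1}v(V,\sigma)/\log^b(e+V)\big)$. With $A=A(V)$,
$$V\partial_V\Phi=s+2+A-\frac{3(A-1)}{2A}-\frac{2(A-1)+V}{2(A+V)}-\frac{bV}{(e+V)\log(e+V)}\ge A,\tag{6.4}$$
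and $|\partial_{\sigma^2}\Phi|\le TV^2$. Thus $\Phi$ increases in $V$ from $-\infty$ to $\infty$, which gives existence and uniqueness.

For $V\ge1$ we have $V\le A+V\le2AV$, and therefore
$$\epsilon V^{s+5/2}e^{T\sigma^2V^2/8}\lesssim V^{s+1}v(V,\sigma)\lesssim\epsilon V^{s+5/2}e^{T\sigma^2V^2/2}.$$
For a large constant $M$, it follows that $\Phi$ is negative at $U_*/M$ and positive at $MU_*\log^bU_*$. This proves the bounds on $U$. By (2.3), $\mathbb P(\Omega^c)\lesssim(\log U)^{-1/2}\to0$.

Now work on $\Omega$, where $|\varphi_\epsilon(u)-\varphi(u)|\lesssim\epsilon U_*^2\log U$ for $|u|\le2U_*$. By (6.1) and (3.1), we have $|\varphi|\gtrsim\epsilon U_*^{s+5/2}$ on $[0,U_*]$ and $|\varphi(2U_*)|\le\epsilon U_*^{s+5/2}$. Hence $U_*/M\le\tilde U\le2U_*$ for a large constant $M$.

At $u\in\{\tilde U/2,\tilde U\}$, the definition of $\tilde U$ gives $|\varphi_\epsilon(u)|\ge\epsilon u^{s+5/2}$. So $|\varphi(u)/\varphi_\epsilon(u)-1|\lesssim1/U_*$. By (6.1) and (6.2),
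$$\log|\varphi_\epsilon(u)|=-T\sigma^2u^2/2-Tm+O(1/U_*)$$
at both points. Subtracting yields $|\tilde\sigma^2-\sigma^2|\lesssim U_*^{-3}\preceq U^{-3}$.

By (6.4), $\pm\Phi(V_\pm,\sigma^2)\gtrsim U^{-4/5}$. Replacing $\sigma^2$ by $\tilde\sigma^2$ changes these two values by $\preceq U^{-1}$. Their signs are preserved, and so $\hat U\in\mathcal V$. ∎

### 6.3 The linearized stochastic errors

In this subsection and the next, $A=A(U)$ and $v=v(U,\sigma)$. As in [13], we linearize $\psi_\epsilon-\psi$ by $\mathcal L=(\varphi_\epsilon-\varphi)/(T\varphi)$. The stochastic Fubini theorem gives
$$\Lambda_\vartheta^V\mathcal L=\int h_\vartheta^V(u)\xi(u)\,du=\int\mathcal Fh_\vartheta^V(y)\rho(y)\,dW(y).$$

**Lemma 3.** *Uniformly in $\vartheta\in\Theta$, $\|h_\vartheta^U\|_\rho\asymp v$. Furthermore*
$$\mathbb E\sup_\vartheta|G_\vartheta|\lesssim\sqrt{\log U},\qquad\mathbb E\sup_{\vartheta,\,V\in\mathcal V}|\Lambda_\vartheta^V\mathcal L-\Lambda_\vartheta^U\mathcal L|\preceq vU^{-1/5}.$$

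*Proof. Upper bounds.* For $|u|\le V_+$ put $r(u)=A(1-|u|/V_+)$. Since $T\sigma^2u^2\le A|u|/V_+$ and $|w_\vartheta^V(t)|\lesssim(1-|t|)_+^{1/4}$, we have for $V\in\mathcal V$
$$|\varphi(u)|^{-1}\lesssim e^{A/2-r(u)/2},\qquad|w_\vartheta^V(u/V)|\lesssim(r(u)/A)^{1/4}.\tag{6.5}$$
Let $H(u)=\epsilon Ue^{A/2}A^{-1/4}e^{-r(u)/4}\mathbf 1_{\{|u|\le V_+\}}$. As $\rho\in L^2\cap L^\infty$, every $h$ with $|h|\le H$ satisfies
$$\|h\|_\rho\lesssim\min(\|H\|_1,\|H\|_2)\lesssim\epsilon Ue^{A/2}A^{-1/4}\min\big(U/A,\sqrt{U/A}\big)\asymp v.$$

The functions $a_\vartheta$ are Hölder continuous of order $1/4$. The exponential factor in $w_\vartheta^V(u/V)$ does not depend on $V$. An integration by parts shows that $|V\partial_Vc_j|\lesssim1$, and clearly $|\partial_xc_j|\lesssim V$. Thus, for $V,V'\in\mathcal V$ and $x,x'\in J$,
$$|h_\vartheta^V|\lesssim H,\qquad|h_\vartheta^V-h_\vartheta^{V'}|\lesssim\Big(\frac{A|V-V'|}U\Big)^{1/4}H,\qquad|h_{\mu(x)}^V-h_{\mu(x')}^V|\lesssim U|x-x'|H.\tag{6.6}$$
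In particular $\|h_\vartheta^U\|_\rho\lesssim v$ and $\|h_\vartheta^V-h_\vartheta^U\|_\rho\lesssim vU^{-1/5}$.

*Lower bound.* Put $y_0=\tau+x_\vartheta$, which ranges over a bounded set. For $0\le r\le A$ and $t=1-r/A$, let
$$f(r)=\frac{h_\vartheta^U(Ut)e^{iy_0Ut}}{\epsilon Ue^{A/2}A^{-1/4}}=\frac{e^{Tm-1/2}}T\Big(\frac{it}U-t^2\Big)e^{-T\mathcal F\mu(Ut)-(A-1)(1-t^2)/2}A^{1/4}w_\vartheta^U(t)e^{iUx_\vartheta t}.$$
Set $f(r)=0$ for $r>A$. Then $|f(r)|\lesssim e^{-r/4}$.

Put $\zeta=U/(U+A)$. Restrict the integral defining $\|h_\vartheta^U\|_\rho^2$ to the points $y_0+(1-\zeta)z$ with $|z|\le1$, where $\rho$ is bounded below. Since $h_\vartheta^U$ is Hermitian, we obtain
$$\|h_\vartheta^U\|_\rho^2\gtrsim v^2\mathcal I,\qquad\mathcal I=\int_{-1}^1\Big(\operatorname{Re}\int_0^Af(r)e^{i\zeta(A-r)z}dr\Big)^2dz.$$
Suppose that $\mathcal I\to0$ along a sequence of noise levels $\epsilon\to0$, triplets and functionals. After passing to a subsequence, $k$ is constant, $m$ converges, $\zeta\to\zeta_0$ and $A\to A_0\in[1,\infty]$. By (6.2), $\mathcal F\mu(Ut)\to0$ whenever $t$ stays away from zero.

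If $A_0=\infty$, dominated convergence gives $f\to c\,r^{1/4}e^{-r}$ in $L^1$, with $c\ne0$. The inner integral is then $e^{i\zeta Az}(F(z)+o(1))$, where
$$F(z)=c\int_0^\infty r^{1/4}e^{-r-i\zeta_0rz}dr.$$
Since $\zeta A=UA/(U+A)\to\infty$, the Riemann–Lebesgue lemma gives $\mathcal I\to\frac12\int_{-1}^1|F|^2>0$.

If $A_0<\infty$, then $\zeta_0=1$. Along a further subsequence, either $Ux_\vartheta$ and the $c_j$ converge, or $|Ux_\vartheta|\to\infty$ and $c_j\to0$. In both cases $w_\vartheta^U(t)e^{iUx_\vartheta t}$ converges pointwise, and on $(1/2,1)$ it equals $a_\vartheta(t)\neq0$. So $f\to f_0\ne0$ in $L^1$. The function
$$z\mapsto2\operatorname{Re}\int_0^{A_0}f_0(A_0-u)e^{iuz}du$$
is the Fourier transform of a nonzero Hermitian function with compact support. It is entire and cannot vanish on $[-1,1]$. Again $\mathcal I$ has a positive limit.

Both cases contradict $\mathcal I\to0$. Hence $\|h_\vartheta^U\|_\rho\gtrsim v$.

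*Suprema.* Let $Y$ be a separable centered Gaussian process with standard deviations at most $\delta\lesssim1$. Suppose its index set can be covered by $(U/\eta)^C$ balls of radius $\eta$ in the canonical metric, for all $\eta\le1$. Dudley's entropy bound gives
$$\mathbb E\sup|Y|\lesssim\delta\sqrt{\log(U/\delta)}.\tag{6.7}$$
By (6.6), this applies to $G_\vartheta$ with $\delta=1$, and to $(\Lambda_\vartheta^V\mathcal L-\Lambda_\vartheta^U\mathcal L)/v$ with $\delta\asymp U^{-1/5}$. ∎

### 6.4 The remainder term

**Lemma 4.** *On $\Omega$ we have $|\varphi_\epsilon/\varphi-1|\le1/2$ on $[-V_+,V_+]$, and*
$$\sup_{\vartheta,\,V\in\mathcal V}|\Lambda_\vartheta^V(\psi_\epsilon-\psi-\mathcal L)|\preceq vU^{-1/2},\qquad\sup_\vartheta\|\hat h_\vartheta-h_\vartheta^U\|_\rho\preceq vU^{-1/5}.$$

*Proof.* By (2.4) and $s\ge2$ we have $v\preceq U^{-3}$. Also $A\lesssim U^2$. Hence
$$\delta:=\epsilon U^2e^{A/2}=vA^{3/4}(A+U)^{1/2}\preceq U^{-1/2}.$$
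On $\Omega$, (6.5) gives $|\mathcal L(u)|\preceq\delta e^{-r(u)/2}$ for $|u|\le V_+$. This proves the first claim.

By continuity, $T(\psi_\epsilon-\psi)$ is then the principal logarithm of $1+T\mathcal L$. Thus $|\psi_\epsilon-\psi-\mathcal L|\lesssim|\mathcal L|^2$. Using (6.5) again,
$$|\Lambda_\vartheta^V(\psi_\epsilon-\psi-\mathcal L)|\preceq\delta^2A^{-5/4}\int_0^\infty r^{1/4}e^{-r}dr\asymp v^2A^{1/4}(A+U)\preceq vU^{-1/2}.$$

Finally, $\hat h_\vartheta=h_\vartheta^{\hat U}/(1+T\mathcal L)$ and $\hat U\in\mathcal V$. By (6.6), $|\hat h_\vartheta-h_\vartheta^U|\preceq(\delta+U^{-1/5})H$, which gives the last claim. ∎

### 6.5 Proof of Theorem 2

*Coverage.* By Theorem 1, the true triplet violates (C1) with probability at most $\alpha/2+o(1)$. By (2.3), it violates (C2) with probability $o(1)$.

For $j\ge0$, the variable $\Gamma_{j,y}(\varphi_\epsilon-\varphi)$ is centered Gaussian. By Plancherel's theorem its variance is at most
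$$4\pi\|\rho\|_\infty^2\|e_*\|_2^2\,\epsilon^22^{3j}.\tag{6.8}$$
Chebyshev's inequality bounds the probability of violating (C3) by $\sum_{l\ge1}\alpha/(4l^2)<\alpha/2$. Hence $\mathbb P_{\mathcal T}(\mathcal T\in\mathcal C)\ge1-\alpha-o(1)$, uniformly over $\mathcal G_s$.

*Part (a).* Condition (C1) and (3.3) give $|I_\vartheta|=O_{\mathbb P}(U_*^{-s-k})$. It remains to treat $\vartheta=\sigma^2$ when $\sigma\le\sigma_\epsilon$. In this case $U_*\asymp1/\sigma_\epsilon$ and $U_*^{-s-5/2}\asymp\epsilon$.

The variance bound (6.8) also holds for $2^{-j}\partial_y\Gamma_{j,y}(\varphi_\epsilon-\varphi)$. Integrating over $y$ shows that
$$Y_j=\epsilon^{-1}2^{-3j/2}\sup_{|y-\tau|\le2^{-j}}|\Gamma_{j,y}(\varphi_\epsilon-\varphi)|$$
has bounded expectation. So does $\sum_{j=0}^{j_\sigma}Y_j/(1+j_\sigma-j)^2$. Together with Theorem 1 and (C1), this gives a constant $C_*$ such that, with probability as close to one as we wish,
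$$Y_j\le C_*(1+j_\sigma-j)^2\quad(0\le j\le j_\sigma),\qquad|\vartheta_1-\vartheta|\le C_*U_*^{-s-k}\quad(\mathcal T_1\in\mathcal C,\ \vartheta\in\Theta).$$
We work on this event and let constants depend on $C_*$.

Take $\mathcal T_1\in\mathcal C$, and put $j=\min(j_\sigma,j_{\sigma_1})$, $d=|j_\sigma-j_{\sigma_1}|$ and $V=2^j$. Since $\sigma,\sigma_1\lesssim1/U_*$, we have $U_*\lesssim V\le2^{-d}\epsilon^{-2/3}$. Furthermore $|m_1-m|\lesssim U_*^{-s-1}$ and $|\tau_1-\tau|\lesssim U_*^{-s-2}=o(\epsilon^{2/3})$. Consequently $|\tau_1-\tau|\le1/V$ and
$$V^{-s-1}+|m_1-m|+V|\tau_1-\tau|\lesssim\epsilon V^{3/2}.\tag{6.9}$$

Write $e^{T\mathcal F\mu}=1+\mathcal F\bar\mu$, where $\bar\mu=\sum_{l\ge1}T^l\mu^{*l}/l!$. Young's inequality gives $\bar\mu\in H^s$ and $\|\bar\mu^{(s)}\|_\infty\lesssim1$. As $\sigma V\le1$, formulas (6.1) and (6.3) yield
$$\Gamma_{j,\tau}\varphi=e^{-Tm}\mathcal E(\sigma^2V^2)+O(V^{-s-1}),\qquad\mathcal E(z)=\int e^{-Tzt^2/2}e_*(t)\,dt.$$
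The same expansion holds for $\mathcal T_1$. The derivative of $\mathcal E$ is bounded away from zero on $[0,1]$, and $|\Gamma_{j,\tau_1}\varphi-\Gamma_{j,\tau}\varphi|\le V|\tau_1-\tau|$. Using (6.9), (C3) and the bound on $Y_j$, we obtain
$$|\sigma_1^2-\sigma^2|V^2\lesssim|\Gamma_{j,\tau_1}(\varphi_1-\varphi)|+\epsilon V^{3/2}\lesssim(1+d)^2\epsilon V^{3/2}\le(1+d)^22^{-3d/2}.\tag{6.10}$$

If $d\ge2$, one of the two volatilities exceeds $1/(2V)$ and the other is at most $1/(4V)$. The left side of (6.10) is then at least $3/16$. Therefore $d\lesssim1$, and (6.10) gives
$$|\sigma_1^2-\sigma^2|\lesssim\epsilon\,2^{-j_\sigma/2}\asymp\epsilon^{4/3}+\epsilon\sigma^{1/2}.$$

*Part (b).* With probability tending to one, the true triplet satisfies (C2). On this event take $\mathcal T_1\in\mathcal C$ and put $D=\psi_1-\psi$. Then $|e^{TD}-1|\lesssim\epsilon^{1/2}$ on $[-1,1]$. Since $D$ is continuous and $D(0)=0$, also $|D|\lesssim\epsilon^{1/2}$ there.

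The function $D$ is analytic and uniformly bounded on the unit disc. In either half-disc, the harmonic measure of the diameter is bounded below on $\{|z|\le1/2\}$. The two-constants theorem therefore gives $|D(z)|\lesssim\epsilon^{2c}$ for $|z|\le1/2$, with an absolute constant $c>0$.

Let $N$ be the largest even integer with $(2N)^N\le\epsilon^{-c}$, so that $N\asymp L/\log L$. Cauchy's estimates give $|D^{(l)}(0)|\lesssim\epsilon^c$ for $l\le N$. In particular $|\int x^N(\mu_1-\mu)|=|D^{(N)}(0)|\le1$. Since $\mu_1\ge0$ and $N$ is even, the tail condition on $\mu$ implies
$$\sup_{u\in\mathbb R}|D^{(N)}(u)|\le\int x^N(\mu_1+\mu)\le1+2\int x^N\mu\le(CN^{1/\beta})^N$$
for some $C\ge1$.

Put $V=N^{1-1/\beta}/(e^2C)$. For $|u|\le V$, Taylor's formula gives
$$|D(u)|\lesssim\epsilon^ce^{|u|}+\big(eC|u|N^{1/\beta-1}\big)^N\lesssim e^{-N}.$$
Applying Lemma 1 to both triplets, we conclude that
$$|\vartheta_1-\vartheta|\le2BV^{-s-k}+V^{1-k}|\Lambda_\vartheta^VD|\lesssim V^{-s-k}\asymp\ell_{\vartheta,\beta}(\epsilon).\qquad∎$$

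### 6.6 Proof of Theorem 3

The reduction to two hypotheses is that of Low [11]; see also Cai and Low [2]. The idea of hiding a change in the polynomial part of $\psi$ at low frequencies comes from [1]. To keep the perturbed density nonnegative, we need kernels of growing order with controlled tails. We build them from the binomial polynomials familiar from Daubechies' filters [5].

For an integer $N\ge s+4$ put
$$p(z)=\Big(\frac{\sin z}z\Big)^2,\qquad\chi=\sum_{j=N}^{2N}\binom{2N}jp^j(1-p)^{2N-j},\qquad K=\mathcal F^{-1}\chi.$$

**Lemma 5.** *Let $\beta\in[2,\infty]$, $M\ge1$ and $V\ge MN^{1-1/\beta}$. There is an absolute constant $C_1\ge1$ such that*
$$|1-\chi(z/V)|\lesssim\min\big(1,(C_1|z|/V)^{2N}\big)\qquad(|\operatorname{Im}z|\le1),$$
$$K(0)\gtrsim1,\qquad|K^{(j)}(Vx)|\lesssim e^{-|Mx/10|^\beta}\qquad(0\le j\le s+2).$$
*For $\beta=\infty$ the last bound is read as $\mathbf 1_{\{|Mx|\le10\}}$. The implied constants do not depend on $N$, $M$ or $V$.*

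*Proof.* Write $z=t+iy$ and $\Sigma(y)=\sinh(2y)/(2y)$. The numbers $f_l=\sin(z-l\pi)/(z-l\pi)$, $l\in\mathbb Z$, are the Fourier coefficients of $x\mapsto e^{izx}$ on $[-1,1]$. Parseval's identity gives $\sum|f_l|^2=\Sigma(y)$. It also gives $\sum f_l^2=1$ for real $z$, and hence for all $z$ by analyticity. Since $p=f_0^2$, we obtain
$$|p|+|1-p|\le\Sigma(y).$$

In addition, $|p|\le\cosh^2(y)/|z|^2\le\Sigma(y)(1+|y|)/|z|^2$. Also $4|1-p|\le C_1^2|z|^2\Sigma(y)$ for a suitable $C_1$, by Taylor expansion for $|z|\le1$ and by the last display otherwise. Every term of $\chi$ contains the factor $p^N$, and every term of the complementary sum $1-\chi$ contains $(1-p)^N$. Therefore
$$|\chi(z)|\le\Sigma(y)^{2N}\min\Big(1,\frac{4(1+|y|)}{|z|^2}\Big)^N,\qquad|1-\chi(z)|\le\Sigma(y)^{2N}\min(1,C_1|z|)^{2N}.\tag{6.11}$$

We have $\log\Sigma(y)\le2\min(|y|,y^2)$ and $N\le V^2$, so the first claim follows. On the real line $\chi\ge0$, and $\chi\ge1/2$ for $|t|\le1/(2C_1)$. Hence $K(0)\gtrsim1$.

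Let $\beta'\in[1,2]$ be the conjugate exponent of $\beta$, so that $\log\Sigma(y)\le2|y|^{\beta'}$. Shift the contour in the inversion formula by $-iy\operatorname{sgn}x$ with $y\ge0$, and split the integral at $|t|=4(1+y)$. Since $N\ge s+4$, (6.11) gives
$$|K^{(j)}(x)|\lesssim(1+y)^{s+3}\Sigma(y)^{2N}e^{-y|x|}\lesssim\exp\big(5Ny^{\beta'}-y|x|\big).$$
For $\beta<\infty$, the choice $y=(|x|/(10N))^{\beta-1}$ yields the bound $\exp(-5N|x/(10N)|^\beta)$. For $\beta=\infty$, take $y=0$ if $|x|\le5N$ and let $y\to\infty$ otherwise. Replacing $x$ by $Vx$ finishes the proof. ∎

*Step 1: reduction.* Let $\ell$ be the length in the assertion. For each small fixed $\eta>0$ we shall construct $\mathcal T_1\in\mathcal G_s$ with
$$|\vartheta_1-\vartheta|\gtrsim\eta\ell,\qquad\Delta:=\|(\mathcal O_1-\mathcal O)/\rho\|_2\lesssim\eta^{3/4}\epsilon.\tag{6.12}$$
The constants will not depend on $\eta$, and in part (a) they will not depend on $\mathcal T$.

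The Kullback–Leibler divergence between the two laws of $Z$ is $\Delta^2/(2\epsilon^2)$. By Pinsker's inequality their total variation distance is at most $\Delta/(2\epsilon)$. Honesty then implies
$$\mathbb P_{\mathcal T}(\vartheta\in I,\ \vartheta_1\in I)\ge1-2\alpha-C\eta^{3/4}-o(1),$$
and the theorem follows by taking $\eta$ small. For $\vartheta\ne\sigma^2$ we shall have $\sigma_1=\sigma$, which gives the final assertion of the theorem.

In every construction $\sigma_1\ge\sigma$. Put $D=\psi_1-\psi$ and $\langle u\rangle=(1+u^2)^{1/2}$. On the lines $z=u\pm ia_0$ we have $|z(z-i)|\asymp\langle u\rangle^2$. There, (6.1) also gives $|\varphi_1-\varphi|\lesssim e^{-T\sigma^2u^2/2}\min(1,|D|)$. The lower bound on $\rho$, formula (2.2) and Plancherel's theorem yield
$$\Delta^2\lesssim\sum_\pm\int e^{-T\sigma^2u^2}\min\big(1,|D(u\pm ia_0)|^2\big)\langle u\rangle^{-4}du.\tag{6.13}$$

*Step 2: part (a) for $\vartheta=\sigma^2$ and $\sigma\le\sigma_\epsilon$.* Keep $\mu$, put $\sigma_1^2=\sigma^2+\eta\ell$, and determine $\gamma_1$ by the martingale condition. Then $\mathcal T_1\in\mathcal G_s$ and $D(z)=-\eta\ell z(z-i)/2$. By (6.13),
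$$\Delta^2\lesssim\min\big((\eta\ell)^{3/2},(\eta\ell)^2/\sigma\big)\lesssim\eta^{3/2}\epsilon^2.$$
The first bound is used for $\sigma\le\epsilon^{2/3}$ and the second otherwise. This proves (6.12).

*Step 3: the perturbation in all other cases.* Set $\beta=2$ in part (a). The numbers $N\ge s+4$ and $V\ge MN^{1-1/\beta}$, with $V\to\infty$, will be chosen in Step 4.

For $\vartheta=\sigma^2,\gamma,\lambda$ let $Q(z)$ be $-(z-i)^2/2$, $i(z-i)$ and $-1$, respectively. Define
$$\mathcal Fg(z)=-\eta V^{-s-k}Q(z)\chi(z/V),\qquad D_0(z)=\eta V^{-s-k}Q(z)\big(1-\chi(z/V)\big).$$
For $\vartheta=\mu(x_0)$ define
$$\mathcal Fg(z)=D_0(z)=\eta V^{-s-1}e^{izx_0}\big(\chi(z/(2V))-\chi(z/V)\big).$$
In each case $g$ is real, and Lemma 5 gives
$$|g^{(j)}(x)|\lesssim\eta V^{j-s}e^{-|M(x-x_\vartheta)/10|^\beta},\qquad0\le j\le s.$$

We now fix $M$ so large that $|g|\lesssim\eta\mu$. For $\beta<\infty$ it suffices that $(M/20)^\beta\ge C_0$. For $\beta=\infty$ it suffices that the continuous function $\mu$ is positive on $\{|x-x_\vartheta|\le10/M\}$.

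Put $\mu_1=\mu+g$. Put $\sigma_1^2=\sigma^2+\eta V^{-s-3}$ if $\vartheta=\sigma^2$, and $\sigma_1=\sigma$ otherwise. Let $\lambda_1=\int e^{-x}\mu_1$, and determine $\gamma_1$ by the martingale condition. Every quantity in the definition of $\mathcal G_s$ changes by $O(\eta)+o(1)$. Thus, for small $\eta$, we have $\mu_1\ge0$ and $\mathcal T_1\in\mathcal G_s$.

The difference $D-D_0$ is affine, and $D(0)=D(i)=D_0(0)=0$. Hence
$$D(z)=D_0(z)+izD_0(i).\tag{6.14}$$
For $|\operatorname{Im}z|\le1$, Lemma 5 gives
$$|D_0(z)|\lesssim\eta V^{-s-1}(1+|z|/V)^{(k-1)_+}\min\big(1,(C_1|z|/V)^{2N}\big).\tag{6.15}$$

For $\vartheta\in\{\sigma^2,\gamma\}$ we have $D_0(i)=0$, so $\vartheta_1-\vartheta=\eta V^{-s-k}$. For $\vartheta=\lambda$ the difference is $\mathcal Fg(i)=\eta V^{-s-1}\chi(i/V)$, where $\chi(i/V)\to1$. For $\vartheta=\mu(x_0)$ it is $\eta V^{-s}K(0)$. In all cases $|\vartheta_1-\vartheta|\gtrsim\eta V^{-s-k}$.

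*Step 4: choice of $N$ and $V$.* In part (a) with $\sigma\le\sigma_\epsilon$ and $k\le2$, take $N=s+4$ and $V=U_*$. By (6.14) and (6.15),
$$|D(u\pm ia_0)|\langle u\rangle^{-2}\lesssim\eta V^{-s-3}(1+|u|/V)^{-1}.$$
So (6.13) gives $\Delta\lesssim\eta U_*^{-s-5/2}\asymp\eta\epsilon$.

In the remaining cases $\sigma>0$. For every $k$ and $N$, (6.14) and (6.15) imply
$$|D(u\pm ia_0)|\langle u\rangle^{-2}\lesssim\eta V^{-s-3}(C_1\langle u\rangle/V)^{2N-2}.$$
We use $x^ne^{-T\sigma^2x/4}\le(2n/(T\sigma^2))^n$ with $x=\langle u\rangle^2$ and $n=N-1$. Integrating the remaining Gaussian factor in (6.13) gives
$$\Delta\lesssim\eta V^{-s-3}\sigma^{-1/2}\Big(\frac{2C_1^2N}{T\sigma^2V^2}\Big)^{N-1}.\tag{6.16}$$

In part (a) with $\sigma>\sigma_\epsilon$ we have $\sigma U_*\gtrsim1$. Take $N=s+4+\lceil T\sigma^2U_*^2\rceil\lesssim\sigma^2U_*^2$ and $V=M_1U_*$. If the constant $M_1$ is large, then $V\ge M\sqrt N$ and the fraction in (6.16) is at most $1/e$. By (3.1),
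$$\Delta\lesssim\eta U_*^{-s-5/2}e^{-T\sigma^2U_*^2}\le\eta\epsilon.$$

In part (b), $\sigma>0$ is fixed and $\beta>2$. Take $N=\lceil M_2L/\log L\rceil$ with $M_2(1-2/\beta)>1$, and $V=MN^{1-1/\beta}$. The last factor in (6.16) is
$$\exp\big(-(1-2/\beta+o(1))M_2L\big)\le\epsilon,$$
so again $\Delta\lesssim\eta\epsilon$.

In each case $V^{-s-k}\asymp\ell$. This establishes (6.12) and completes the proof. ∎

## References

[1] D. Belomestny and M. Reiß. Spectral calibration of exponential Lévy models. *Finance Stoch.* 10 (2006), 449–474.

[2] T. T. Cai and M. G. Low. An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32 (2004), 1805–1840.

[3] P. Carr and D. Madan. Option valuation using the fast Fourier transform. *J. Comput. Finance* 2 (1999), 61–73.

[4] V. Chernozhukov, D. Chetverikov and K. Kato. Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42 (2014), 1787–1818.

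[5] I. Daubechies. Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* 41 (1988), 909–996.

[6] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22 (1994), 238–270.

[7] C. Duval and J. Kappus. An adaptive procedure for Fourier estimators: illustration to deconvolution and decompounding. arXiv:1802.05104.

[8] B. van Es and H.-W. Uh. Asymptotic normality of kernel-type deconvolution estimators. *Scand. J. Statist.* 32 (2005), 467–483.

[9] J. E. Figueroa-López. Sieve-based confidence intervals and bands for Lévy densities. *Bernoulli* 17 (2011), 643–670.

[10] K. Kato and D. Kurisu. Bootstrap confidence bands for spectral estimation of Lévy densities under high-frequency observations. arXiv:1705.00586.

[11] M. G. Low. On nonparametric confidence intervals. *Ann. Statist.* 25 (1997), 2547–2554.

[12] A. Meister. Deconvolving compactly supported densities. *Math. Methods Statist.* 16 (2007), 63–76.

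[13] J. Söhl. Confidence sets in nonparametric calibration of exponential Lévy models. *Finance Stoch.* 18 (2014), 617–649. Numbering as in arXiv:1202.6611.

[14] J. Söhl and M. Trabs. Option calibration of exponential Lévy models: confidence intervals and empirical results. *J. Comput. Finance* 18 (2014). arXiv:1202.5983.

[15] P. B. Stark. Inference in infinite-dimensional inverse problems: discretization and duality. *J. Geophys. Res.* 97 (1992), 14055–14082.

[16] M. Trabs. Calibration of self-decomposable Lévy models. *Bernoulli* 20 (2014), 109–140.

[17] M. Trabs. Quantile estimation for Lévy measures. arXiv:1405.6942.

[18] Q. Wang, S. Chai and C. Gao. Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.
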